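# Why Image-Level Objectives Collapse the Attention of Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision transformers (ViTs) pretrained by contrastive learning (CL) develop attention maps that barely depend on the query, whereas masked autoencoders (MAE) keep them diverse. Existing theory obtains this collapse for one layer and a particular loss, from an initialization at which all queries already agree. We show that pooling produces collapse once the model has a query bias and weight decay. For residual attention networks of **any depth**, trained on linearly independent tokens, **every image-level loss** drives every head toward query-independent attention from **every initialization**. For one layer on spatially structured data, we separate the two objectives at all stationary points: image-level losses give collapsed attention, and MAE gives area-wide attention. We determine the bias strength needed for collapse up to logarithmic factors. Without the bias and with trainable values, an image-level loss can give substantial weight to a small area only through **a vanishing fraction of high-norm tokens**.

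## 1 Introduction

Self-supervised vision models are usually trained in one of two ways. Discriminative methods such as CL [CKNH20] apply a loss to one pooled vector per image. Reconstruction methods such as MAE [HCX+22] apply a loss at every masked patch. The resulting ViTs differ visibly. Park et al. [PKH+23] found that, in the later layers of contrastive models, different queries produce almost the same attention map, so attention moves all tokens in unison. Masked pretraining does not show this *attention collapse*. Darcet et al. [DOMB24] found a second effect in models with image-level losses: a small fraction of tokens acquire very large norms and carry image-level information.

Huang, Wen, Chi and Liang [HWCL24] gave the first analysis of the training dynamics behind the difference between CL and MAE. Their images consist of one large area and many small ones. Their theorems state that a one-layer ViT learns area-wide attention under MAE and concentrates on the large area under CL. Two issues remain.

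*i)* Their contrastive model has positional queries, mean pooling and zero initialization. All queries then receive the same update, so their attention maps coincide at every step. The analysis describes where this common map goes, but not why different maps should come together.

*ii)* The result concerns one layer, one head and one loss, and it relies on an imbalance between areas. Collapse is observed in deep models under several unrelated losses.

> **Research question.** Which property of an objective makes attention collapse? Does training remove diversity that is already present, and does it do so in deep networks?

**Contributions.** Under a pooled loss, all queries agree on how the keys should be ranked, so their gradients cannot cancel. The gradient of the query bias is the sum of these gradients, and it therefore controls each of them. We develop this observation into three results.

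1. **Collapse at any depth** (Theorem 4.1). For every smooth image-level loss and every positive weight decay, all heads in all layers collapse from any initialization, at a time-averaged rate $\widetilde O(T^{-1/4})$. The same network does not collapse under MAE (Proposition 4.2).
2. **Separation at all stationary points** (Theorems 4.3 and 4.4). On area-structured data, collapse persists when the bias is decayed like every other weight, and when the decay is as small as $\exp(-P^{c})$ for $P$ patches. For small decay, every stationary point of MAE is diverse. The threshold in the bias strength is sharp up to logarithms (Proposition 4.5).
3. **Artifact tokens** (Theorem 4.6). Without a bias, every stable solution of moderate total gain that relies on a small area routes it through a few tokens of diverging norm.

To our knowledge, Theorem 4.1 is the first proof that training collapses attention in a multi-layer network, and the first that starts from diverse attention.

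**Notation.** Vector norms are Euclidean unless marked. We write $\operatorname{osc}(g)=\max_jg_j-\min_jg_j$ and $x^-=\max(-x,0)$, and $\operatorname{avg}$ denotes a uniform average. The softmax Jacobian at a probability vector $a$ is $J(a)=\operatorname{diag}(a)-aa^\top$. We often use

$$\|J(a)g\|_1\le\tfrac12\operatorname{osc}(g),\qquad \operatorname{TV}\big(\operatorname{softmax}(u),\operatorname{softmax}(u+g)\big)\le\tfrac14\operatorname{osc}(g).\tag{1}$$

The first inequality bounds a mean absolute deviation by half the range. The second follows by integration.

## 2 Problem Setup

### 2.1 Image-level objectives and attention diversity

A *view* is a possibly augmented image with $P$ patches. An encoder pools its output tokens into one vector $F$. A loss $\mathcal R\ge0$ is **image-level** if it depends on the encoder only through the pooled vectors of the views. It may have trainable parameters $\vartheta$, such as a projection head. Examples are InfoNCE with inner-product or cosine similarity, the spectral contrastive loss, and supervised cross-entropy. We assume that losses are $C^2$ on the set of attainable outputs and that expectations may be differentiated under the integral.

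Let $a_p$ be the attention distribution of query $p$. We measure diversity by

$$\operatorname{Div}=\operatorname{avg}\ \operatorname{TV}(a_p,a_{p'}),$$

averaged over layers, heads, views and pairs $(p,p')$.

### 2.2 Deep transformers on a finite training set

**Definition 2.1 (Deep ViT).** Fix a depth $L$, a number of heads $H$, a constant $\alpha\in(0,\frac12]$, and a probability vector $r$. Starting from tokens $x^0_p$, let

$$a^{l,h}_{pq}=\operatorname{softmax}_q\Big(\big\langle (Q^{l,h})^\top x_p^{l-1}+b^{l,h},\,x_q^{l-1}\big\rangle\Big),$$

$$x_p^l=(1-\alpha)x_p^{l-1}+\frac\alpha H\sum_{h,q}a^{l,h}_{pq}x_q^{l-1},\qquad F=\sum_pr_px_p^L .$$

As in [HWCL24], the query and key matrices are merged and the value matrix is the identity. The vector $b^{l,h}$ is the query bias. The case $\alpha=\frac12$ is the ordinary skip connection, rescaled. The choice of $r$ covers both mean pooling and a class token.

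**Assumption 2.2 (General position).** There are $n$ training views. Their tokens $x^0_{i,p}$, including positional encodings, have norm at most 1 and are linearly independent. Thus, for some $\sigma>0$,

$$\Big\|\sum_{i,p}t_{i,p}x^0_{i,p}\Big\|\ge\sigma\sum_{i,p}|t_{i,p}|\quad\text{for all }t.$$

After rescaling, this holds almost surely for arbitrary images if the dimension is at least $nP$ and each view receives its own Gaussian noise.

**Training algorithm.** We run gradient flow on all parameters of

$$\mathcal L=\mathcal R+\frac\lambda2\sum_{l,h}\|Q^{l,h}\|_F^2+\frac\lambda2\|\vartheta\|^2,\qquad\lambda>0.\tag{2}$$

Following common practice, the query biases are exempt from weight decay.

### 2.3 One-layer transformers on spatially structured data

Our second setting is a population model based on [HWCL24]. It needs neither Assumption 2.2 nor an exemption for the bias.

**Definition 2.3 (Data distribution).** There are $K$ equally likely clusters. Cluster $k$ partitions the positions into $N$ areas of sizes $C_{k,j}$. A patch in area $j$ equals $z_jv_{k,j}$, where the $v_{k,j}$ are orthonormal and the latents $z_j$ are random. A mask, independent of the latents, removes a fraction $\gamma\in[0,1)$ of the patches. It is *stratified* if it removes a uniformly random $\gamma$-fraction of each area.

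We drop the index $k$ when the cluster is fixed.

**Definition 2.4 (One-layer ViT).** Let $e_p$ be orthonormal positional encodings. Position $p$ gives each visible patch of area $j$ the logit

$$u_{pj}=w_{pj}+b_j,\qquad w_{pj}=e_p^\top Qv_j,\quad b_j=\langle b,v_j\rangle .$$

Its output $o_p$ is the resulting softmax average of the values $\xi_q$ of the visible patches, and $F=\operatorname{avg}_po_p$. We write $a_{pj}$ for the total attention from $p$ to area $j$.

This is the contrastive architecture of [HWCL24] with three changes: there is a bias, masked keys are dropped, and keys do not carry the amplitude $z_j$. We also allow the values to come from any trainable network that does not share $Q$ or $b$. Its parameters are included in $\vartheta$. The objective is

$$\mathcal L=\mathcal R+\frac\lambda2\Big(\|Q\|_F^2+\rho^{-1}\|b\|^2+\|\vartheta\|^2\Big),\qquad\rho\in[0,1].\tag{3}$$

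Here $\rho=1$ decays the bias like every other weight, and $\rho=0$ means $b\equiv0$. Since (3) is coercive, every gradient-flow trajectory is bounded and accumulates only at stationary points. A theorem about all stationary points therefore describes training from every initialization.

## 3 Warmup: A Common Ranking of the Keys

Consider one layer followed by pooling, and put $G=-\partial\mathcal R/\partial F$. Key $q$ has the score $g_q=\langle G,\xi_q\rangle$. The negative gradient in the logits of query $p$ is a nonnegative multiple of $J(a_p)g$. The rows $a_p$ may be very different, but the vector $g$ is common to all of them.

**Lemma 3.1 (No cancellation).** Let $g\in\mathbb R^P$ and $D_p=c_pJ(a_p)g$, where $c_p\ge0$ and the $a_p$ are arbitrary probability vectors. Then

$$\sum_p\|D_p\|_1\le(P-1)\Big\|\sum_pD_p\Big\|_1 .$$

*Proof.* Order the keys so that $g$ is nondecreasing. The entries $D_{pq}=c_pa_{pq}(g_q-\langle a_p,g\rangle)$ sum to zero, and all negative entries precede all positive ones. Hence the tails $W_p(m)=\sum_{q>m}D_{pq}$ are nonnegative, and

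$$\|D_p\|_1=2\max_mW_p(m)\le2\sum_{m=1}^{P-1}W_p(m).$$

Finally, $\sum_pW_p(m)\le\frac12\|\sum_pD_p\|_1$ for each $m$, because $\sum_pD_p$ has zero sum. ∎

A bias changes all rows together, so it responds to $\sum_pD_p$. Once that sum is small, every $D_p$ is small, and nothing opposes the decay of $Q$.

Under MAE, each query prefers its own area. With two equal areas and uniform attention, half of the rows ask for the change $(+,-)$ and half for $(-,+)$. These requests cancel in the bias and can be met only by $Q$.

## 4 Statements of Main Results

### 4.1 Image-level objectives collapse every layer

Let $\mathcal L_0$ be the initial value of (2), and let $B_0$ be the largest initial bias norm. Along the flow, $\vartheta$ is bounded and each $F_i$ stays in the convex hull of its input tokens. Hence $\sum_i\|\partial\mathcal R/\partial F_i\|\le\Gamma$ for some finite $\Gamma$.

**Theorem 4.1 (Collapse at any depth).** Suppose Assumption 2.2 holds. For every image-level loss, every $\lambda>0$ and every initialization, gradient flow on (2) satisfies

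$$\frac1T\int_0^T\sum_{l,h}\|Q^{l,h}(t)\|_F\,dt\le C_0\frac{\sqrt{\log T}}{T^{1/4}}\qquad(T\ge2),$$

where $C_0$ is independent of $T$. Moreover, on every input with tokens of norm at most 1, seen in training or not,

$$\max_{p,p'}\operatorname{TV}\big(a^{l,h}_p,a^{l,h}_{p'}\big)\le\|Q^{l,h}\|_F .$$

For fixed $L$ and fixed $\alpha<\frac12$, the constant $C_0$ is polynomial in $P,H,1/\sigma,1/\lambda,\mathcal L_0,B_0$ and $\log(2+\Gamma)$.

Thus all heads are collapsed at all but a vanishing fraction of times. This holds even when training starts from an MAE solution. The biases keep learning, so the common map need not be uniform. When all heads are collapsed, each attention layer contributes the same vector to every token, which is the motion in unison reported in [PKH+23].

Weight decay alone does not explain this. To see why, give each view a partition into areas, with a content $c_p$ that is constant on each area. Mask exactly a fraction $\gamma\in(0,1)$ of each area. Suppose an orthogonal projection $\Pi$ satisfies $\Pi x_p^0=c_p$ at visible positions and $\Pi x_p^0=0$ at masked ones. Define

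$$\hat c_p=\Pi x_p^L/\omega,\qquad\omega=(1-\gamma)\big(1-(1-\alpha)^L\big),\qquad\mathcal R_{\rm mae}=\operatorname{avg}\|\hat c_p-c_p\|^2,$$

where the average is over views and masked positions. Let $\mathcal R_0>0$ be the average within-view variance of $c_p$.

**Proposition 4.2 (The same network under MAE).** Suppose Assumption 2.2 holds, and use $\mathcal R_{\rm mae}$ in (2).

1. For all weights, $\operatorname{Div}\ge\frac{\omega\gamma^2}{4\alpha L}(\mathcal R_0-\mathcal R_{\rm mae})$.
2. $\inf\mathcal L\to0$ as $\lambda\to0$. Hence, for small $\lambda$, near-minimizers have diversity bounded below independently of $\lambda$.
3. For every $\lambda>0$, gradient flow from zero has $\inf_{t\ge1}\operatorname{Div}(t)>0$.

### 4.2 The two objectives separate at every stationary point

We turn to the model of Section 2.3. Here $\mathcal R$ is the expectation of a loss on a random batch of views $i$. Let $G_i$ be the negative derivative of the batch loss in $F_i$, and let $C^i_j$ be the number of visible patches in area $j$ of view $i$. Put

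$$\Gamma^2=\mathbb E\Big(\sum_i\operatorname{osc}_q\langle G_i,\xi_{i,q}\rangle\Big)^2,\qquad\varepsilon^2=\mathbb E\max_i\min\Big\{1,\operatorname{osc}_j\log\frac{C^i_j}{C_j}\Big\}^2 .$$

Stratified masks have $\varepsilon=0$. Uniformly random masks, with constant $\gamma$ and polynomial batch size, have $\varepsilon=O(\sqrt{\log P/\min C_{k,j}})$ by Hoeffding's inequality.

**Theorem 4.3 (Image-level losses).** Let $\rho>0$. At every stationary point of (3), for every image-level loss and every value network,

$$\operatorname{Div}=O\Big(\frac{N\Lambda^2}{\rho P}+\frac{\varepsilon\Gamma\Lambda}{\lambda P}\Big),\qquad\Lambda=\log\Big(4P^2\Big(1+\frac\Gamma{\lambda P}\Big)\Big).$$

Here $\Gamma$ is evaluated at that point, and the implied constant is absolute.

**Theorem 4.4 (Masked reconstruction).** Use stratified masks with $\gamma>0$, take the patches themselves as values, and suppose $\mathbb Ez_j^2=\Theta(1)$ in every cluster. Let $\mathcal R$ be half the mean squared error between $o_p$ and the missing patch, over masked positions. Put $\kappa=1/(\lambda KP)$. There is an absolute constant $c_0$ such that, for large $P$, $\kappa\ge P^{c_0}$ and any $\rho\in[0,1]$, every stationary point of (3) satisfies

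$$a_{pj}\ge1-\kappa^{-1/3}\quad\text{in every cluster, whenever $p$ lies in area $j$.}$$

For example, take $\rho=1$, stratified masks, $N\le P^{1-c}$ and $\Gamma\le\operatorname{poly}(P/\lambda)$. Both theorems then apply throughout the range

$$\exp(-P^{c/3})\le\lambda\le P^{-c_0-1}/K.$$

From every initialization, image-level training ends with $\operatorname{Div}=O(P^{-c/3})$, while MAE ends with each query attending to its own area. No imbalance between areas is needed.

The next result shows that $\rho\approx N/P$ is the correct threshold.

**Proposition 4.5 (Sharpness).** Take one cluster with an even number $N\to\infty$ of equal areas, $z_j\equiv1$, no masking, and $\lambda=1/(NP)$. There is an image-level loss with $\Gamma=O(N)$ such that, if $\rho=o(N/(P\log^2N))$, every global minimizer of (3) has $\operatorname{Div}\ge\frac12-o(1)$.

### 4.3 Without a bias, local features create artifact tokens

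Now let $\rho=0$ and use stratified masks. Let the value of a patch $x$ be $Vx$, where the matrix $V$ is part of $\vartheta$. Fix a cluster. Suppose every area has at least $C_*$ patches. Call an area *local* if it has at most $2C_*$ patches, and suppose that local areas cover at least half of the image.

With $m_j=\operatorname{avg}_pa_{pj}$, we have $F=\sum_jz_jm_jVv_j$. We call $y_j=m_j\|Vv_j\|$ the **gain** of area $j$.

**Theorem 4.6 (Artifact tokens).** Consider any image-level loss and any stationary point of (3) with positive semidefinite Hessian and $\sum_jy_j\le\sqrt{C_*}/8$. Let $j$ be a local area for which $\nu=y_j\sqrt P/C_*$ exceeds a sufficiently large absolute constant. Put $S=\frac12(y_j^2PC_*/4)^{1/6}$. Then there is a set $\mathcal A$ of positions with the following properties.

1. **High amplitude:** $a_{pj}\|Vv_j\|\ge S$ for all $p\in\mathcal A$.
2. **Few tokens:** $|\mathcal A|\le Py_j/S$.
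3. **They carry the feature:** $\sum_{p\in\mathcal A}a_{pj}\ge(1-O(\nu^{-2/3}))\sum_pa_{pj}$.

If $\mathbb Ez_iz_j=\delta_{ij}$, the root-mean-square norm of $o_p$ is at least $S$ on $\mathcal A$. Its average over all positions is at most $\sum_jy_j$. The hypotheses on the gains can be verified for a concrete contrastive problem.

**Corollary 4.7.** Let $K=1$ and $64\le C_*=o(\sqrt P)$. Let the latents be independent with mean 0 and variance 1. Suppose a positive pair shares the latent of one local area and resamples the others. Train with the spectral contrastive loss [HWGM21],

$$\mathcal R=1-2\,\mathbb E\langle F,F^+\rangle+\mathbb E\langle F,F^-\rangle^2,$$

where $F^-$ comes from an independent image, and take $\lambda\le(C_*/P)^2$. From almost every initialization, gradient flow converges to a network whose average token norm is at most 1. In that network, a $1-o(1)$ share of the shared feature is carried by an $O((PC_*)^{-1/6})$ fraction of the tokens, each of norm $\Omega((PC_*)^{1/6})$.

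**Significance of the results.** Collapse requires neither negative samples, nor a dominant feature, nor a symmetric initialization. A pooled readout, a query bias and weight decay suffice. The bias is essential: without it, pooled objectives can sustain diverse attention and can split tokens into ordinary ones and outliers.

## 5 Overview of the Proof Techniques

**Propagating the ranking through depth.** In a deep network, different tokens receive different backpropagated signals. We write each signal as a nonnegative multiple of $G$ plus an error. Errors arise only through the logits of later layers, so a backward induction with Lemma 3.1 bounds them by bias gradients. The bound contains the norm of the biases, which may diverge. Two facts control this. The norm enters only to the first power, whatever the depth. Also, softmax saturation limits its growth to $\widetilde O(T^{1/4})$, while the average gradient is $O(T^{-1/2})$.

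**From a linear loss to a logarithmic one.** Lemma 3.1 loses a factor equal to the number of distinct keys, which is too much for Theorem 4.3. At a stationary point, however, each row is the common map tilted by its own gradient. Such a row must draw mass from the whole lower part of the ranking. Testing against the logarithm of the cumulative attention detects this and loses only a logarithm.

**Removing the loss from the analysis.** For Theorem 4.6, we vary the attention while adjusting $V$ so that $F$ stays fixed. Only the penalty changes, so the optimality conditions take the same form for every loss. They forbid two queries from sharing a moderate preference for a small area.

## 6 Related Work

**Empirical studies of attention in vision.** Query-independent attention was observed in non-local networks by Cao et al. [CXL+19]. Yin et al. [YYC+20] split attention into a pairwise and a unary term, which correspond roughly to our $Q$ and $b$. Herr et al. [HST26] exploit a query-independent component in ViTs, and Ran-Milo et al. [ROM26] study attention sinks in GPT-2-style models with learned query biases. Shi et al. [SYY26] link the artifacts of [DOMB24] to image-level supervision.

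**Theory of self-supervised ViTs.** The closest work is [HWCL24], from which we take the question, the area model and the form of the one-layer network. Area-wide attention under MAE is their result, for zero initialization and no weight decay. Theorem 4.4 is the counterpart needed for a comparison within our model. Jelassi et al. [JSL22] show that a supervised ViT with a nonlinearity between attention and pooling learns position-dependent attention. One should therefore not expect Theorem 4.1 to hold below arbitrary token-wise nonlinearities.

**Theory of attention models.** Varre et al. [VRF26] prove that jointly training values and scores polarizes a softmax. They obtain a sink shared by all rows in a one-layer model whose logits start at zero. Ran-Milo [Ran26] proves that certain tasks require sinks. The rank collapse of [DCL21] concerns the forward pass, and [KAO24] relates weight decay to low-rank attention matrices. Linear independence of tokens is used in the analysis of one-layer attention in [TLTO23]. The weights $r^l$ in Appendix A are the attention rollout of [AZ20].

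## 7 Conclusion

We proved that image-level objectives collapse attention because pooling gives all queries one ranking of the keys. The theory predicts that removing or strongly penalizing the component shared by all queries should weaken collapse and may promote outlier tokens. We have not tested this experimentally.

The results have limits. The deep theorem assumes identity values, no intervening MLPs and linearly independent training tokens, and it gives convergence in time average. The population theorems concern one layer with positional queries. We do not identify the common attention map, which depends on the loss. Theorem 4.6 gives one mechanism for artifacts, and it does not cover models with a query bias.

## A Proof of Main Theorems for Deep Transformers

### A.1 Preliminaries

Every token is a convex combination of input tokens, so it has norm at most 1. Let $R$ bound all $\|Q^{l,h}\|_{\rm op}$, and let $B=\max_{l,h}\|b^{l,h}\|$. Put

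$$\chi=\tfrac23(1-2\alpha+\alpha e^{-2R}),\qquad\sigma_*=\sigma\chi^L .$$

**Lemma A.1 (Independence is preserved).** For every $l\le L$ and all coefficients $t$, we have $\|\sum_{i,p}t_{i,p}x^l_{i,p}\|\ge\sigma_*\sum_{i,p}|t_{i,p}|$.

*Proof.* On one view, a layer applies the stochastic matrix $W=(1-\alpha)I+\alpha A$, where $A$ is the average of the heads. Each head satisfies $a_{pq}\ge e^{-2R}\operatorname{softmax}_q\langle b,x_q\rangle$. Hence $A=s\mathbf 1\pi^\top+(1-s)A'$, with $s=e^{-2R}$, a probability vector $\pi$ and a stochastic matrix $A'$.

Let $y=W^\top t$. Then $\mathbf 1^\top y=\mathbf 1^\top t$, so

$$(1-\alpha)t=y-\alpha s(\mathbf 1^\top y)\pi-\alpha(1-s)A'^\top t .$$

Taking $\ell_1$ norms gives $\|y\|_1\ge\chi\|t\|_1$. Since $\sum_pt_px^l_p=\sum_qy_qx^{l-1}_q$, we may iterate in each view and apply Assumption 2.2. ∎

**Gradient computations.** Let $G^l_p=-\partial\mathcal R/\partial x_p^l$, with the view index suppressed. Fix a head of layer $l$ and write $x_q=x_q^{l-1}$. The negative derivative in the logit $(p,q)$ is

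$$D_{pq}=\frac\alpha Ha_{pq}\Big\langle G_p^l,\ x_q-\sum_{q'}a_{pq'}x_{q'}\Big\rangle .\tag{4}$$

Let $t_q=\sum_pD_{pq}$. In each view, $\sum_qt_q=0$. The chain rule gives

$$-\nabla_b\mathcal R=\sum_{i,q}t_qx_q,\qquad-\nabla_Q\mathcal R=\sum_{i,p,q}D_{pq}x_px_q^\top,\tag{5}$$

$$G^{l-1}_q=\sum_pW_{pq}G_p^l+\sum_h\Big(t_qb+\sum_pD_{pq}Q^\top x_p+\sum_{q'}D_{qq'}Qx_{q'}\Big).\tag{6}$$

Define $d_l=\sum|D_{pq}|$ and $\tau_l=\sum|t_q|$, with sums over all views, heads and positions of layer $l$. Let $\tau=\sum_l\tau_l$. By (5) and Lemma A.1,

$$\tau\le\sigma_*^{-1}\sum_{l,h}\|\nabla_{b^{l,h}}\mathcal R\|\le\sigma_*^{-1}\sqrt{LH}\,\|\nabla\mathcal L\| .\tag{7}$$

### A.2 The bias gradients control all attention gradients

**Lemma A.2.** For an image-level loss, at every value of the parameters,

$$\sum_h\|\nabla_{Q^{l,h}}\mathcal R\|_F\le d_l\le P(1+2RP)^{L-l}(1+B)\,\tau .$$

*Proof.* The first inequality follows from (5). In each view let $G=-\partial\mathcal R/\partial F$. Set $r^L=r$ and $r^{l-1}=W^\top r^l$, where $W$ is the matrix of layer $l$. These are probability vectors. Write

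$$G_p^l=r_p^lG+E_p^l,\qquad\mathcal E_l=\sum_{i,p}\|E_p^l\| .$$

Then $\mathcal E_L=0$, and (6) gives

$$\mathcal E_{l-1}\le\mathcal E_l+B\tau_l+2Rd_l .\tag{8}$$

Split (4) as $D=D'+D''$, where $D'$ comes from $r^l_pG$ and $D''$ from $E_p^l$. By (1), the total $\ell_1$ mass of $D''$ in layer $l$ is at most $\mathcal E_l$. For each view and head, the rows of $D'$ satisfy Lemma 3.1 with $g_q=\langle G,x_q\rangle$. The column sums of $D'$ have total $\ell_1$ mass at most $\tau_l+\mathcal E_l$. Therefore

$$d_l\le(P-1)(\tau_l+\mathcal E_l)+\mathcal E_l\le P(\tau_l+\mathcal E_l).\tag{9}$$

Put $f_l=\mathcal E_l+(1+B)\tau_l$. By (8) and (9),

$$f_{l-1}\le(1+2RP)f_l+(1+B)\tau_{l-1}.$$

Since $f_L=(1+B)\tau_L$, we get $f_l\le(1+2RP)^{L-l}(1+B)\tau$. Finally, $d_l\le Pf_l$ by (9). ∎

### A.3 Growth of the biases

Along the flow, $\int_0^T\|\nabla\mathcal L\|^2dt\le\mathcal L_0$. Hence

$$\int_0^T\|\nabla\mathcal L\|\,dt\le\sqrt{T\mathcal L_0}.\tag{10}$$

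In particular, the flow exists for all time, and $B\le B_0+\sqrt{T\mathcal L_0}$ on $[0,T]$. We may take $R=\sqrt{2\mathcal L_0/\lambda}$ throughout. In this subsection and the next, implied constants do not depend on $T$.

**Lemma A.3.** For $T\ge2$, we have $\sup_{t\le T}B(t)=O(T^{1/4}\sqrt{\log T})$.

*Proof.* By (1) and (4), $\tau_l\le d_l\le\sum_{i,p}\|G^l_p\|$. Thus (6) gives the crude bound

$$\sum_{i,p}\|G_p^l\|\le\Gamma(1+B+2R)^L .$$

Fix a head. In each view let $\Delta_q=\max_{q'}\langle b,x_{q'}\rangle-\langle b,x_q\rangle\in[0,2B]$. Comparing with a maximizing key shows that $a_{pq}\le e^{2R-\Delta_q}$. Hence $|D_{pq}|\le e^{2R-\Delta_q}\|G_p^l\|$.

Use $\sum_qt_q=0$ and split the keys according to whether $\Delta_q\le\Lambda$. For any $\Lambda>0$,

$$\frac12\frac{d}{dt}\|b\|^2=-\sum_{i,q}t_q\Delta_q\le\Lambda\tau+2BP\,\Gamma(1+B+2R)^Le^{2R-\Lambda}.$$

Since $B\le B_0+\sqrt{T\mathcal L_0}$, some $\Lambda=O(\log T)$ makes the last term at most $1/T$ on $[0,T]$. Integrating and using (7) and (10), we obtain

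$$\|b(t)\|^2\le B_0^2+2+2\Lambda\sigma_*^{-1}\sqrt{LHT\mathcal L_0}.\qquad∎$$

### A.4 Proof of Theorem 4.1

We have $\lambda Q=\nabla_Q\mathcal L-\nabla_Q\mathcal R$ for each head. Lemma A.2 and (7) give

$$\lambda\sum_{l,h}\|Q^{l,h}\|_F\le\sqrt{LH}\Big(1+\frac{LP(1+2RP)^{L-1}(1+B)}{\sigma_*}\Big)\|\nabla\mathcal L\| .$$

Average over $[0,T]$, and apply (10) and Lemma A.3. This proves the rate. For $\alpha<\frac12$ we have $\chi\ge\frac23(1-2\alpha)$, so the displayed constants have the stated polynomial dependence.

On any input, the logits of queries $p$ and $p'$ differ by $(x_p-x_{p'})^\top Qx_q$. As a function of $q$, this has oscillation at most $4\|Q\|_F$. The last claim follows from (1). ∎

### A.5 Proof of Proposition 4.2

*Part 1.* For masked $p,p'$ in one view, $\Pi x_p^0=\Pi x_{p'}^0=0$. The recursion for the tokens gives

$$\|\hat c_p-\hat c_{p'}\|\le\frac{2\alpha}\omega\sum_l\operatorname{avg}_h\operatorname{TV}(a^{l,h}_p,a^{l,h}_{p'}).$$

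The mean squared error is at least the within-view variance of $\hat c_p-c_p$. Averaging over views and masked pairs, we get

$$\mathcal R_{\rm mae}\ge\mathcal R_0-\operatorname{avg}\langle\hat c_p-\hat c_{p'},c_p-c_{p'}\rangle\ge\mathcal R_0-2\operatorname{avg}\|\hat c_p-\hat c_{p'}\| .$$

Masked pairs form a fraction $\gamma^2$ of all pairs, which proves the claim.

*Part 2.* By Lemma A.1, the matrices $Q^{l,h}$ can be chosen, layer by layer, to realize any logits on all training views. Give same-area pairs the logit $s$ and all other pairs the logit 0. As $s\to\infty$, every head tends to the idempotent matrix that averages within areas. Then $\Pi x_p^L\to\omega c_p$ at masked positions, so $\mathcal R_{\rm mae}\to0$. Fix a large $s$ and let $\lambda\to0$.

*Part 3.* At zero weights, $\hat c_p$ is the mean content $\bar c$ of its view, so $\mathcal L=\mathcal R_0$. Raise the same-area logits of the last layer, as in Part 2. If the area of $p$ occupies a fraction $\phi_p$ of the view, the derivative of $\hat c_p$ is

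$$\omega^{-1}\alpha(1-\alpha)^{L-1}(1-\gamma)\,\phi_p\,(c_p-\bar c).$$

Since $\mathcal R_0>0$, this is a strict descent direction. Thus $\mathcal R_{\rm mae}(t)\le\mathcal L(1)<\mathcal R_0$ for all $t\ge1$. Apply Part 1. ∎

## B Proof of Main Theorems for the Population Model

### B.1 A logarithmic no-cancellation lemma

**Lemma B.1.** Let $\pi$ be a positive probability vector on $[N]$, let $\operatorname{osc}(\beta)\le\bar\beta$, and let $0<\delta\le\frac14$. There is $\psi\in[\log\delta,0]^N$, depending only on $(\pi,\beta,\delta)$, with the following property. If a probability vector $a$ satisfies

$$a_j=\pi_je^{D_j+\eta_j}/Z,\qquad D=J(a)\beta,\qquad\|\eta\|_\infty\le1,$$

where $Z$ is the normalizing constant, then

$$\min\{1,\tfrac12\|D\|_1\}\le2e^3\langle D,\psi\rangle+4e^2\bar\beta\delta .$$

*Proof.* Order the indices so that $\beta$ is nondecreasing. Put $f_j=\pi_1+\dots+\pi_j$ and

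$$\psi_j=\frac1{\pi_j}\int_{f_{j-1}}^{f_j}\log\max(s,\delta)\,ds .$$

Let $\theta=\langle a,\beta\rangle$ and $M=\frac12\|D\|_1$, and assume $M>0$. Let $m$ be the last index with $\beta_m<\theta$, and set $f=f_m$. Then $D_j<0$ for $j\le m$ and $D_j\ge0$ for $j>m$.

The sequence $\varphi_j=\log\max(f,\delta)-\psi_j$ is nonincreasing. It is nonnegative for $j\le m$ and nonpositive afterwards. Since $\sum_jD_j=0$,

$$\langle D,\psi\rangle\ge\sum_{j\le m}|D_j|\varphi_j\ge0.\tag{11}$$

*Case 1: $f\le2\delta$.* Here $Z\ge(1-f)/e\ge1/(2e)$, so $a_j\le2e^2\pi_j$ for $j\le m$. Hence $M=\sum_{j\le m}a_j(\theta-\beta_j)\le4e^2\bar\beta\delta$.

*Case 2: $f>2\delta$.* Integration gives $\sum_{j\le m}\pi_j\varphi_j=f-\delta\ge f/2$. For $j\le m$ put $c_j=\pi_j(\theta-\beta_j)/Z$, and let $c=\sum_{j\le m}c_j$. From $|D_j|=c_je^{D_j+\eta_j}$ we get $M\le ec$ and

$$|D_j|\ge e^{-2}\min(1,c_j)\ge\frac{e^{-2}c_j}{\max(1,c)}.$$

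Both $\theta-\beta_j$ and $\varphi_j$ are nonincreasing. Chebyshev's sum inequality with weights $\pi_j/f$ gives $\sum_{j\le m}c_j\varphi_j\ge c/2$. By (11),

$$\langle D,\psi\rangle\ge\frac{\min(1,c)}{2e^2}\ge\frac{\min(1,M)}{2e^3}.\qquad∎$$

### B.2 Proof of Theorem 4.3

Fix a cluster, and regard $w_p$, $b$ and $u_p$ as vectors in $\mathbb R^N$.

**Stationarity.** For a view $i$ from this cluster, let $a_p^i$ be its vector of area attentions. Let $g^i_j$ be the mean of $\langle G_i,\xi_{i,q}\rangle$ over the visible patches of area $j$. If there are none, use any number in the range of these scores. Stationarity reads

$$w_p=\frac1{\lambda P}\,\mathbb E\sum_iJ(a_p^i)g^i,\qquad b=\rho\sum_pw_p,\tag{12}$$

where $i$ runs over views from the cluster. In particular, $w_p$, $b$ and $u_p$ have zero sum. Define $a_{pj}\propto C_je^{u_{pj}}$ and $\pi_j\propto C_je^{b_j}$. Some coordinate of $u_p$ is nonnegative, so

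$$a_{pj}\le C_je^{u_{pj}}.\tag{13}$$

Let $\beta=(\lambda P)^{-1}\mathbb E\sum_ig^i$. Its oscillation is at most $\bar\beta=\Gamma/(\lambda P)$. Write $w_p=D_p+\eta_p$ with $D_p=J(a_p)\beta$. For probability vectors $a,a'$,

$$\|J(a')g-J(a)g\|_1\le\tfrac32\|a'-a\|_1\operatorname{osc}(g).$$

Together with (1) and Cauchy–Schwarz, this gives $\|\eta_p\|_1\le\zeta:=3\varepsilon\bar\beta$. If $\zeta>1$ the theorem is trivial, so assume $\zeta\le1$.

**Bounding the total gradient.** Let $\bar D=\sum_pD_p=b/\rho-\sum_p\eta_p$. If $b_j\ge-\Lambda$, then $\bar D_j^-\le\Lambda/\rho+\sum_p|\eta_{pj}|$.

If $b_j<-\Lambda$, every row with $D_{pj}<0$ has $u_{pj}\le1-\Lambda$. By (13), such a row has $|D_{pj}|\le\bar\beta C_je^{1-\Lambda}$. These terms total at most $P^2\bar\beta e^{1-\Lambda}\le1$. Therefore

$$\sum_j\bar D_j^-\le N\Lambda/\rho+P\zeta+1 .$$

**Conclusion.** Apply Lemma B.1 with $\delta=e^{-\Lambda}$. The same $\psi$ serves every row, and $\langle\bar D,\psi\rangle\le\Lambda\sum_j\bar D_j^-$. Hence

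$$\sum_p\min\{1,\tfrac12\|D_p\|_1\}=O\big(N\Lambda^2/\rho+P\zeta\Lambda\big).$$

In any view, row $p$ is obtained from the row defined by $b$ alone by adding $w_p$ to the logits. By (1), their total variation distance is at most $\min\{1,\frac12\|D_p\|_1\}+\zeta$. The triangle inequality finishes the proof. ∎

### B.3 Proof of Theorem 4.4

Fix a cluster and let $s_i=\mathbb Ez_i^2$. Whenever a row $p$ is under discussion, $j$ denotes its own area. The row contributes $\frac1{2KP}\sum_is_i(a_{pi}-\delta_{ij})^2$ to $\mathcal R$. Stationarity gives $b=\rho\sum_pw_p$ and

$$w_{pi}=\kappa a_{pi}(g_{pi}-\theta_p),\qquad g_{pi}=s_i(\delta_{ij}-a_{pi}),$$

$$\theta_p=\langle a_p,g_p\rangle=s_ja_{pj}(1-a_{pj})-\sum_{i\ne j}s_ia_{pi}^2 .$$

Again $w_p$ and $b$ have zero sum, and (13) holds. In this proof, $\lesssim$ hides a factor $(P\log\kappa)^{O(1)}$. By choosing $c_0$ large, we make each such factor smaller than $\kappa^{1/10}$.

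**Step 1: each row succeeds or fails.** If $w_{pi}<0$, then (13) gives $|w_{pi}|\le O(\kappa P)e^{b_i+w_{pi}}$. Summing over rows yields $b_i^-\le O(\kappa P^2)e^{b_i}$, so $b_i\ge-O(\log\kappa)$. The zero sum then gives $|b_i|\lesssim1$. The same inequality now bounds the negative entries of $w_p$, and hence $|w_{pi}|\lesssim1$ for all $i$. Since

$$w_{pj}=\kappa a_{pj}\sum_is_i(\delta_{ij}-a_{pi})^2\ge0,$$

we obtain $a_{pj}(1-a_{pj})^2\lesssim1/\kappa$. So each row either *succeeds*, with $1-a_{pj}\lesssim\kappa^{-1/2}$, or *fails*, with $a_{pj}\lesssim1/\kappa$. It remains to exclude failure.

**Step 2: a failure forces a large bias.** Suppose row $p$ fails, and let $i\ne j$ maximize $s_ia_{pi}$. Then $a_{pi}\gtrsim1$. Also $g_{pi}$ is the smallest score, so $w_{pi}\le0\le w_{pj}$. With $\Delta=\operatorname{osc}(b)$, we get $a_{pj}/a_{pi}\ge e^{-\Delta}/P$. Thus

$$e^\Delta\gtrsim\kappa.\tag{14}$$

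For $\rho=0$ this is already a contradiction.

**Step 3: no row can sustain that bias.** Let $i_0$ and $i_1$ minimize and maximize $b_i$. Then $b_{i_0}\le-\Delta/N$, so some row $p$ has $w_{pi_0}\le-1/P^2$. Its own area $j$ differs from $i_0$, and $u_{pj}\ge u_{pi_0}$.

Suppose this row fails. Then $\theta_p\le-\Omega(1/N)$, and $g_{pi_0}<\theta_p$ gives $a_{pi_0}\gtrsim1$. But $a_{pj}\ge a_{pi_0}/P$, a contradiction.

So the row succeeds. Then $0\le\theta_p\lesssim\kappa^{-1/2}$. For all $i\ne j$ it follows that $w_{pi}\le0$ and $|w_{pi}|\lesssim\kappa^{1/2}a_{pi}$. In particular,

$$a_{pi_0}\gtrsim\kappa^{-1/2}.\tag{15}$$

If $i_1=j$, then $a_{pi_0}\le Pe^{-\Delta}\lesssim1/\kappa$, contradicting (15). If $i_1\ne j$, the zero sum gives $w_{pj}+w_{pi_1}\ge0$, so $u_{pj}+u_{pi_1}-2u_{pi_0}\ge\Delta$. By (14) and (15),

$$a_{pi_1}\ge a_{pj}a_{pi_1}\ge P^{-2}e^\Delta a_{pi_0}^2\gtrsim1 .$$

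This contradicts $a_{pi_1}\le1-a_{pj}\lesssim\kappa^{-1/2}$. ∎

### B.4 Proof of Proposition 4.5

Take the patches as values, so that $F=\sum_jm_jv_j$ with $m=\operatorname{avg}_pa_p$. Let $m^*$ be uniform on the first $N/2$ areas, and put $\mathcal R=N\|F-\sum_jm_j^*v_j\|^2$. Then $\Gamma=O(N)$ and $\|m-m^*\|_1^2\le\mathcal R$.

For comparison, set $b=0$ and divide the queries equally among the first $N/2$ areas. Give each query the logit $2\log N$ on its assigned area and 0 elsewhere. Then $\|m-m^*\|_1\le2/N$, and $\mathcal L=O(\log^2N/N)$.

A global minimizer therefore satisfies

$$\|m-m^*\|_1=o(1),\qquad\operatorname{avg}_p\|w_p\|^2=O(\log^2N),\qquad\|b\|^2=O(\rho P\log^2N)=o(N).$$

So in all but $o(P)$ rows, all but $o(N)$ logits are $o(1)$. Within such a row, these coordinates have nearly equal attention, which is at most $(1+o(1))/N$. Since $m_j^*=2/N$ on $N/2$ areas, we get $\operatorname{TV}(a_p,m^*)\ge\frac12-o(1)$. By convexity, $\operatorname{Div}\ge\operatorname{avg}_p\operatorname{TV}(a_p,m)\ge\frac12-o(1)$. ∎

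## C Proof of Main Theorems for Artifact Tokens

### C.1 Proof of Theorem 4.6

Here $u_p=w_p$. Vary these logits while rescaling each $Vv_i$ so that $m_iVv_i$ stays fixed. No pooled output changes. Up to an additive constant, the objective becomes $\lambda U$, where

$$U(u)=\frac12\sum_p\|u_p\|^2+\frac12\sum_i\frac{y_i^2}{m_i(u)^2}.$$

So $U$ has zero gradient and positive semidefinite Hessian at our point. Put $\beta_i=y_i^2/(Pm_i^3)\ge0$ and $\theta_p=\langle a_p,\beta\rangle$. The first-order condition is

$$u_{pi}=a_{pi}(\beta_i-\theta_p).\tag{16}$$

In particular, $\sum_iu_{pi}=0$. By the AM–GM inequality, $Z_p:=\sum_i(C_i/P)e^{u_{pi}}\ge NC_*/P\ge\frac14$. For the local area $j$ this gives

$$a_{pj}\le8(C_*/P)e^{u_{pj}}.\tag{17}$$

**Step 1: area $j$ receives far more than its uniform share.** Let $I=\{i:\beta_i\ge1\}$. By Hölder's inequality and $N\le P/C_*$,

$$\sum_{i\in I}m_i\le\sum_i(y_i^2/P)^{1/3}\le\Big(\frac{(\sum_iy_i)^2}{C_*}\Big)^{1/3}\le\frac14 .$$

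Choose a row $p$ with mass at most $\frac14$ on $I$. By (16), $u_{pi}\le1$ outside $I$, so $\frac34Z_p\le e$. Also $\theta_p\le1+\beta_{\max}/4$.

Suppose $\beta_{\max}\ge4$, so that $\theta_p\le\beta_{\max}/2$. At a maximizing index $i$, equation (16) gives

$$\frac1e\ge u_{pi}e^{-u_{pi}}\ge\frac{C_*}{PZ_p}\cdot\frac{\beta_{\max}}2 .$$

Hence $\beta_{\max}\le4P/C_*$, and this also holds when $\beta_{\max}<4$. By the definition of $\beta_j$,

$$Pm_j\ge(y_j^2PC_*/4)^{1/3}=C_*(\nu/2)^{2/3}.\tag{18}$$

By (17), rows with $u_{pj}\le4$ contribute at most $8e^4C_*$ to $Pm_j$. For large $\nu$, some row therefore has $u_{pj}>4$, and (16) gives $\beta_j>4$.

**Step 2: at most one row has $u_{pj}>4$ and $a_{pj}\le1/(2\sqrt{\beta_j})$.** Suppose two rows do. Perturb their logits $u_{pj}$ in a nonzero direction $(\delta_p)$ chosen so that the derivative $m_j'$ vanishes. With sums in $p$ over these two rows, differentiation and (16) give

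$$U''=\sum_p\delta_p^2\big(1-u_{pj}(1-2a_{pj})\big)+3\sum_{i\ne j}\frac{P\beta_i}{m_i}(m_i')^2 .$$

Since $a_{pj}\le\frac14$, the first sum is less than $-\sum_p\delta_p^2$. For $i\ne j$ we have $m_i'=-P^{-1}\sum_p\delta_pa_{pj}a_{pi}$. Cauchy–Schwarz gives

$$(m_i')^2\le\frac{m_i}P\sum_p\delta_p^2a_{pj}^2a_{pi}.$$

The second term of $U''$ is thus at most $3\sum_p\delta_p^2a_{pj}^2\theta_p$. By (16), $\theta_p<\beta_j$ for both rows, so this is at most $\frac34\sum_p\delta_p^2$. Hence $U''<0$, a contradiction.

**Step 3: the artifact set.** Let $\mathcal A=\{p:a_{pj}>1/(2\sqrt{\beta_j})\}$. Rows outside $\mathcal A$ contribute at most $8e^4C_*+1$ to $Pm_j$. With (18), this proves claim 3. For $p\in\mathcal A$,

$$a_{pj}\|Vv_j\|>\frac{y_j}{2m_j\sqrt{\beta_j}}=\frac12\sqrt{Pm_j}\ge S,$$

which is claim 1. Claim 2 follows from $\sum_pa_{pj}\|Vv_j\|=Py_j$. ∎

### C.2 Proof of Corollary 4.7

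We use two standard facts. A bounded gradient-flow trajectory of a real-analytic function converges to a stationary point (Łojasiewicz; see [AMA05]). For a $C^1$ map with everywhere invertible differential, the set of points whose iterates converge to a linearly unstable fixed point has measure zero [LPP+19].

Our objective is analytic and coercive. Applying the second fact to the time-one map of the flow shows that almost every trajectory converges to a stationary point with positive semidefinite Hessian.

Let $j$ be the shared area. Use the coordinates $Y_i=m_iVv_i$, and put $\Sigma=\sum_iY_iY_i^\top$. The part of the objective that depends on the $Y_i$ is

$$-2\|Y_j\|^2+\|\Sigma\|_F^2+\frac\lambda2\sum_i\frac{\|Y_i\|^2}{m_i^2}.$$

For $i\ne j$, stationarity gives $(4\Sigma+\lambda m_i^{-2}I)Y_i=0$, so $Y_i=0$. By (16), $u_{pj}\ge0\ge u_{pi}$ for all $p$ and all $i\ne j$. Therefore $m_j\ge C_*/P$ and $\lambda/m_j^2\le1$.

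At $Y_j=0$, the Hessian in $Y_j$ would be $(-4+\lambda/m_j^2)I$, which is negative definite. So $Y_j\ne0$, and stationarity gives

$$y_j^2=1-\frac\lambda{4m_j^2}\in[\tfrac34,1].$$

Thus $\sum_iy_i\le1\le\sqrt{C_*}/8$ and $\nu\to\infty$. Theorem 4.6 gives the conclusion. ∎
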